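# Exact Offline Monitoring of Bounded Signal Temporal Logic Under Clock Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact offline monitor for Signal Temporal Logic (STL) over $N$ agents whose clocks stay within a known distance of a reference clock. It returns every consistent cut at which some synchronization of the clocks satisfies the specification. Koll and Abbas recently computed inner and outer approximations of this set for a fragment called DiSTL. We remove both the approximation and the restrictions on negation, conjunction and nesting. Time intervals are closed and bounded, with rational endpoints. Atoms are thresholds with finitely many crossings, or arbitrary predicates over signals with finitely many steps. For a fixed formula and fixed $N$, the running time is polynomial in the number $m$ of signal edges, and linear if each skew window holds a bounded number of edges. For a fixed DiSTL formula and fixed $N$, a second exact monitor takes time $O(m^{N+1})$, and $O(m^N)$ on a non-punctual subclass. Under the Strong Exponential Time Hypothesis, with several thresholds per agent allowed, the exponent $N$ is optimal for $N\ge2$, and the exponent of the general monitor is optimal up to a constant factor for horizons of at least three time units.

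## 1 Introduction: Exact Verdicts From Inexact Clocks

The agents of a distributed cyber-physical system timestamp their signals with local clocks. A synchronization protocol keeps these clocks within some $\varepsilon$ of a reference clock, but the actual offsets are unknown and vary over time. One log therefore stands for uncountably many executions. An engineer debugging the system needs to know every combination of local times at which a temporal property may have held. This set is the *satdomain* of the property.

Koll and Abbas [10] posed the problem of computing satdomains for STL. Their main theorem encloses the satdomain between an inner and an outer approximation, and it leaves three questions open. First, can the set be computed exactly? Second, can their fragment DiSTL be dispensed with? It excludes the conjunction of two temporal formulas, and also response properties such as $\Box_{[0,5]}(p\to\Diamond_{[1,2]}q)$. Third, how much time is necessary? Their bound for approximating one Until contains the term $(R_1+R_2)^{2N+2}$, where $R_1,R_2$ count the ridges of the operands' satdomains.

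We answer the first two questions positively for finite logs, and give upper and lower bounds for the third.

*Related work.* The model and the problem are those of [10]. Exact satdomains were known for conjunctions of local predicates [11]. For STL, the SMT-based monitor of [13] gives a verdict at time 0, and the monitor of [3] is approximate. We cut the timeline at the same critical times as [3]. Sound and complete monitoring of timed automata under skew is studied in [7], and [2] identifies formulas for which ordinary monitors tolerate imprecise timestamps. To our knowledge, no earlier work computes exact satdomains for STL, or for DiSTL.

Several of our tools are borrowed. Stacking unit time intervals on top of one another comes from the verification of Metric Temporal Logic [4,14]. Here we fold at the granularity of the formula alone, so the precision of the timestamps does not affect the number of tracks. Our cell graph is a dense-time relative of the lattice of global states [6], which Stoller [15] studied with approximately synchronized clocks, and of the free-space diagram [1]. Shifting lists of intervals backward is the method of [12]. The first lower bound uses the split-and-list technique [16], as does the lower bound for the Fréchet distance [5].

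*Contributions.* Suppose that the atoms are as in Assumption 1 below. Let the log have $m$ edges, at most $k$ per agent in any window of length $2\varepsilon$. Let $H$ be the horizon of the formula, in a unit that makes its time bounds integers.

1. We show that the satdomain of every bounded STL formula is a finite union of boxes intersected with the set of consistent cuts. For fixed $N$ and formula, we compute it in time $O(m\,k^{N(2H+1)})$ (Theorems 1 and 2).
2. For DiSTL and fixed $N$, we compute it in time polynomial in both the log and the formula. For a fixed formula the time is $O(m^{N+1})$, and $O(m\,k^{N-1})$ in the non-punctual case (Theorem 3).
3. Under standard hypotheses, and allowing several thresholds per agent, we show that the worst-case exponent of $m$ is at least $N(H-1)$ whenever this number is at least 2. We also show that exponential dependence on $H$ is unavoidable for a single agent (Theorems 4 and 5).

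*Organization.* Section 2 fixes the model and Section 3 states the problem. Section 4 characterizes satdomains and develops the two monitors. Section 5 gives the lower bounds, and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $X\ominus I=\{x-i : x\in X,\ i\in I\}$. A *box* is a product of intervals, each of which may be open, closed, half-open, a single point or unbounded.

### 2.1 Signal Model

Agent $n\in[N]$ has a signal $x_n:\mathbb R_{\ge0}\to\mathbb R$, indexed by its local time. For convenience we set $x_n(t)=x_n(0)$ for $t<0$.

Each agent has a finite set of local times called *edges*. They divide $\mathbb R$ into *pieces*, ordered from left to right: the edges themselves, and the open intervals that remain. A *cell* $c$ selects one piece $J_n(c)$ for each agent, and $B_c=\prod_n J_n(c)$. Cells are ordered componentwise.

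**Assumption 1 (Finite description).** For each atom of the formula and each cell $c$, the truth value of the atom on $(x_1(t_1),\dots,x_N(t_N))$ is the same for all $t\in B_c$.

This covers the atoms $x_n\ge\beta$ of [10] whenever they change value finitely often. Several thresholds per agent are allowed. It also covers arbitrary $N$-ary predicates over piecewise-constant signals with finitely many steps.

Fix the skew $\varepsilon>0$. Let $m\ge1$ be the total number of edges. Let $k$ be the largest number of edges of one agent in a closed interval of length $2\varepsilon$, and put $w=2k+1$. The edges are given in sorted order. Evaluating an atom on a cell costs $O(N)$, and arithmetic on times, including rounding down, has unit cost.

### 2.2 Signal Temporal Logic

Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U_{[a,b]}\,\varphi,$$
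with rational $0\le a\le b$. We choose the time unit so that all $a,b$ are integers. As in [10], $\alpha\,\mathcal U_{[a,b]}\beta$ holds at $\tau$ if $\beta$ holds at some $\tau'\in[\tau+a,\tau+b]$ and $\alpha$ holds throughout $[\tau,\tau']$. The operators $\vee,\Diamond_I,\Box_I$ are derived as usual.

The *horizon* $H(\varphi)$ is 0 for atoms and $\top$, is the maximum over the operands for Boolean connectives, and satisfies
$$H(\alpha\,\mathcal U_{[a,b]}\beta)=b+\max(H(\alpha),H(\beta)).$$
Truth at $\tau$ depends only on the trace over $[\tau,\tau+H(\varphi)]$. We write $|\varphi|$ for the size of the syntax tree.

With $\alpha$ ranging over Boolean combinations of atoms, DiSTL [10] is the fragment
$$\psi::=\alpha\mid\psi\vee\psi\mid\psi\wedge\alpha\mid\Diamond_I\psi\mid\Box_I\alpha\mid\alpha\,\mathcal U_I\,\psi .$$

## 3 Problem Formulation

**Definition 1 (Retimings and satdomains).** A *retiming* is a map $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}^N$ with continuous, strictly increasing components such that $\rho_n(0)=0$ and $|\rho_n(\tau)-\tau|\le\varepsilon$. It yields the trace $x\circ\rho=(x_n\circ\rho_n)_{n\in[N]}$. The *satdomain* of $\varphi$ is
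$$[\![\varphi]\!]=\{(\rho(\omega),\omega) : \rho\text{ a retiming},\ \omega\ge0,\ (x\circ\rho,\omega)\models\varphi\}.$$

Let $\Delta$ be the set of $(t,\omega)\in\mathbb R^{N+1}$ such that $|t_n-\omega|\le\varepsilon$ for all $n$, and the coordinates are all positive or all zero. These are the consistent cuts that lie on some retiming. For DiSTL, Definition 1 agrees on $\Delta$ with the satdomain of [10], by Theorem 1 of that paper. We omit the boundary cuts with some but not all coordinates zero, since no execution reaches them.

Satdomains do not compose. Take one agent whose atom $p$ becomes true at local time 2, with $\varepsilon=1/2$. The cut $(1,1)$ lies in the satdomains of both $\Diamond_{[1,1]}p$ and $\Diamond_{[1,1]}\neg p$, although their conjunction is unsatisfiable. All subformulas must be evaluated on the same retiming, which is why [10] restricts the syntax.

> **Main Problem.** Given signals satisfying Assumption 1 and an STL formula $\varphi$, compute a finite, exact description of $[\![\varphi]\!]$.

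Solving this for $\neg\varphi$ also gives $\Delta\setminus[\![\neg\varphi]\!]$, the cuts at which $\varphi$ holds under *every* retiming through them.

## 4 Exact Monitoring: Characterization and Algorithms

### 4.1 Reducing the Satdomain to One Dimension

A cell is *open* if all its pieces are open intervals, and *transient* otherwise. Let $c^+$ be the open cell obtained by replacing each one-point piece of $c$ with the next piece. Define $c^-$ likewise with the previous piece. For open $c$ we have $c^\pm=c$.

A cell $c$ is *admissible* at reference time $\tau$ if each $J_n(c)$ meets $[\tau-\varepsilon,\tau+\varepsilon]$. At most $w^N$ cells are admissible at any one time. The times at which $c$ is admissible form an interval $W_c$. If nonempty, it has endpoints
$$\mathrm{lo}(c)=\max_n\inf J_n(c)-\varepsilon,\qquad \mathrm{hi}(c)=\min_n\sup J_n(c)+\varepsilon .$$
For open $c$ we have $W_c=(\mathrm{lo}(c),\mathrm{hi}(c))$. Both functions are monotone in $c$, and
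$$\mathrm{lo}(c^+)=\mathrm{lo}(c),\qquad \mathrm{hi}(c^-)=\mathrm{hi}(c),\qquad W_c\subseteq(\mathrm{lo}(c^-),\mathrm{hi}(c^+)).\tag{1}$$
The inclusion holds because every point of $J_n(c)$ lies strictly between $\inf J_n(c^-)$ and $\sup J_n(c^+)$.

**Definition 2 (Trajectory).** A *trajectory* on an interval is a cell-valued step function $v$, with finitely many steps, such that at every $\tau$:

- $v(\tau)$ is admissible at $\tau$;
- the left and right limits of $v$ at $\tau$, where defined, are $v(\tau)^-$ and $v(\tau)^+$.

By Assumption 1, formulas can be evaluated on trajectories. Two trajectories that agree at a common endpoint concatenate to a trajectory.

A *free retiming* is defined like a retiming, but it maps $\mathbb R$ to $\mathbb R^N$ and need not fix 0. It *induces* the function that sends $\tau$ to the cell containing $\rho(\tau)$.

**Lemma 1.** Every free retiming induces a trajectory. Conversely, let $v$ be a trajectory on $[\omega,\omega']$, and let $t\in B_{v(\omega)}$ satisfy $|t_n-\omega|\le\varepsilon$ for all $n$. Then some free retiming with $\rho(\omega)=t$ induces $v$ on $[\omega,\omega']$.

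Admissibility supplies such a $t$, so every trajectory on a compact interval extends to $\mathbb R$. Define
$$S_c(\varphi)=\{\omega\in\mathbb R:\text{some trajectory }v\text{ on }\mathbb R\text{ has }v(\omega)=c\text{ and }(v,\omega)\models\varphi\}.$$
Using trajectories on $[\omega,\omega+H(\varphi)]$ gives the same set.

**Theorem 1.** Under Assumption 1, every STL formula satisfies
$$[\![\varphi]\!]=\Delta\cap\bigcup_c B_c\times S_c(\varphi).$$

*Proof.* A retiming becomes free when extended by the identity on negative times, so Lemma 1 gives $\subseteq$.

Conversely, let $(t,\omega)\in\Delta$ with $t\in B_c$ and $\omega\in S_c(\varphi)$. Apply Lemma 1 to a witness on $[\omega,\omega+H(\varphi)]$. This gives a free retiming through $(t,\omega)$ that satisfies $\varphi$ at $\omega$. If $\omega=0$, it fixes 0 already. Otherwise, replace it on $[0,\omega]$ by the segment from the origin to $(t,\omega)$. The segment is strictly increasing, and it respects the skew bound by convexity. Truth at $\omega$ is unaffected. ∎

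It remains to compute the one-dimensional sets $S_c(\varphi)$.

*Example 1.* Let $p_1$ hold from local time 2 on and $p_2$ from local time 3 on. Take $\varphi=\Box_{[0,2]}(p_1\leftrightarrow p_2)$ and $B_c=(-\infty,2)\times(-\infty,3)$. For $\varepsilon=1/2$, the transient cell $\{2\}\times\{3\}$ is admissible at the single time $5/2$. Passing through it gives $S_c(\varphi)=(-\infty,5/2)$. For every $\varepsilon<1/2$, we get $S_c(\varphi)=(-\infty,\varepsilon)$. So a single cut can decide a region of positive volume, and transient cells cannot be ignored.

### 4.2 The Monitor for Full STL

Fix $\varphi$, with horizon $H$ and $u$ Until operators. The monitor lays $H+1$ consecutive unit intervals side by side and scans them together. Each part of the trajectory is chosen once, so all subformulas see the same retiming.

*Summaries.* Let $\mathbb M=\{0,1\}^2$ be the monoid with product
$$(A,F)(A',F')=(A\wedge A',\ F\vee(A\wedge F'))$$
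and identity $\mathbf 1=(1,0)$. Fix a subformula $\theta=\alpha\,\mathcal U_{[a,b]}\beta$ and a trajectory. The *summary* of a nonempty interval $Z$ is the pair $(A,F)$, where $A$ says that $\alpha$ holds throughout $Z$, and $F$ says that $\beta$ holds at some $\tau\in Z$ with $\alpha$ true on $Z\cap(-\infty,\tau]$. The definitions give three facts.

- **(S1)** If $Z$ is split into consecutive intervals, its summary is the product of theirs.
- **(S2)** If $\alpha$ and $\beta$ are constant on $Z$, its summary is $(\alpha,\alpha\wedge\beta)$, whatever its length.
- **(S3)** $\theta$ holds at $\tau$ iff $[\tau,\tau+a]$ has $A=1$ and $[\tau+a,\tau+b]$ has $F=1$.

*Folding.* Call the times $e\pm\varepsilon$, for edges $e$, *critical*. The set of admissible cells is constant on any interval without critical times.

For an integer $j$, *block* $j$ is the interval $[j,j+H+1)$. Write its times as $j+h+y$, with *track* $h\in\{0,\dots,H\}$ and *offset* $y\in[0,1)$. Mark the offset 0 and the offsets of all critical times in the block. The marked points and the remaining open intervals partition $[0,1)$ into *slots*. Admissibility depends only on the track and the slot.

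A *column* consists of a slot $\sigma$, a kind (*point* or *open*), and cells $c_0,\dots,c_H$ with $c_h$ admissible on $j+h+\sigma$. In an open column, the slot and all the cells must be open. A *run* is a finite sequence of columns such that:

- **(R1)** Kinds alternate, and each slot equals the previous slot or is the next one. The first column has slot $\{0\}$. The last column is open and has the last slot.
- **(R2)** If a point column has cells $(c_h)_h$, then its successor has cells $(c_h^+)_h$, and its predecessor, if any, has cells $(c_h^-)_h$.
- **(R3)** For $1\le h\le H$, if the first column has cell $g_h$ on track $h$, then the last column has cell $g_h^-$ on track $h-1$.

A *layout* of a run partitions $[0,1)$ into consecutive sets $Y_1,Y_2,\dots$, one per column. Each $Y_i$ lies in its column's slot and is a point or an open interval according to the kind. A run with a layout defines a function on the block, whose value on $j+h+Y_i$ is the cell $c_h$ of column $i$.

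**Lemma 2.** The functions defined in this way are exactly the trajectories on block $j$. Moreover, given a run, an index $i$, and an offset $y$ in the slot of column $i$, some layout has $y\in Y_i$.

*Proof.* Columns enforce admissibility. Condition (R2) is the limit condition of Definition 2 within each track, and (R3) is that condition for the left limits at $j+1,\dots,j+H$. So each such function is a trajectory.

Conversely, given a trajectory, cut $[0,1)$ at the marked offsets and at the offsets of all its steps. A transient cell is held only for an instant, so the open parts carry open cells. The resulting columns satisfy (R1)–(R3).

For the last claim, (R1) implies that a one-point slot holds exactly one column, while an open slot holds a sequence of kinds open, point, …, open. These point columns may be put at any increasing positions in the slot. In particular, any chosen column can be made to contain $y$. ∎

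*Evaluating the formula.* A *state* is a column together with two elements $L_h^\theta,R_h^\theta\in\mathbb M$ for each subformula $\theta=\alpha\,\mathcal U_{[a,b]}\beta$ and each track $h\le H-\max(H(\alpha),H(\beta))$. They stand for the summaries of track $h$ before and after the column.

A state determines bits $\mathrm{val}(\chi,h)$ for all subformulas $\chi$ and tracks $h\le H-H(\chi)$. Atoms are read from $c_h$, and Boolean connectives are evaluated as usual. For $\theta$ as above, omitting superscripts, put
$$\mu_h=\big(\mathrm{val}(\alpha,h),\ \mathrm{val}(\alpha,h)\wedge\mathrm{val}(\beta,h)\big),\qquad \Pi(h,h)=\mu_h,$$
$$\Pi(h,h')=\mu_hR_h\Big(\prod_{h<l<h'}L_l\,\mu_l\,R_l\Big)L_{h'}\mu_{h'}\qquad(h<h').$$
Set $\mathrm{val}(\theta,h)=1$ iff $\Pi(h,h+a)$ has $A=1$ and $\Pi(h+a,h+b)$ has $F=1$. The definition of the horizon keeps all indices in range.

An *annotation* of a run extends its columns to states so that all $L$ entries of the first state are $\mathbf 1$, all $R$ entries of the last state are $\mathbf 1$, and consecutive states satisfy
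$$L'_h=L_h\,\mu_h,\qquad R_h=\mu'_h\,R'_h\tag{2}$$
for all $\theta$ and $h$. Primes refer to the later state.

**Lemma 3.** Every run has exactly one annotation. Under any layout, $\mathrm{val}(\chi,h)$ in state $i$ is the truth value of $\chi$ at every time in $j+h+Y_i$.

*Proof.* We use induction on subformulas. Atoms and Boolean connectives are immediate.

Let $\theta=\alpha\,\mathcal U_{[a,b]}\beta$, and suppose that the entries and values for its proper subformulas are determined and correct. By (S2), $\mu_h$ in state $i$ is the summary of every nonempty subinterval of $j+h+Y_i$. Equations (2) and the boundary conditions then have a unique solution for $\theta$: $L_h$ is the product of the earlier $\mu_h$, and $R_h$ is the product of the later ones.

Let $y\in Y_i$ and $h<h'$. The interval $[j+h+y,\,j+h'+y]$ consists, in order, of:

- a nonempty final part of $j+h+Y_i$, followed by the rest of track $h$;
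- the tracks strictly between $h$ and $h'$;
- the part of track $h'$ before column $i$, followed by a nonempty initial part of $j+h'+Y_i$.

By (S1), its summary is $\Pi(h,h')$. For $h=h'$ the same holds by (S2). Now (S3) gives the claim. ∎

**Algorithm 1 (processing block $j$).**

1. Form the graph of states. Draw an arc when two states may be consecutive under (R1), (R2) and (2).
2. For each tuple $(g_1,\dots,g_H)$ with $g_h$ admissible at $j+h$:
   - Take as *sources* the states with slot $\{0\}$, all $L$ entries $\mathbf 1$, and $c_h=g_h$ for $1\le h\le H$.
   - Take as *sinks* the open states in the last slot with all $R$ entries $\mathbf 1$, and $c_{h-1}=g_h^-$ for $1\le h\le H$.
   - Search forward from the sources and backward from the sinks.
   - For each state found by both searches that has $\mathrm{val}(\varphi,0)=1$, record its pair $(c_0,\sigma)$.
3. Output $B_c\times(j+\sigma)$ for each recorded pair $(c,\sigma)$.

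**Lemma 4.** For $y\in\sigma$, the pair $(c,\sigma)$ is recorded iff $j+y\in S_c(\varphi)$.

*Proof.* Taken over all tuples $g$, the walks from a source to a sink are exactly the annotated runs.

If $(c,\sigma)$ is recorded, take a walk through the state responsible. By Lemma 2, lay it out so that this state contains $y$. By Lemma 3, the resulting trajectory witnesses $j+y\in S_c(\varphi)$.

Conversely, restrict a witness to the block. By Lemmas 2 and 3 it gives an annotated run, whose state containing $y$ has slot $\sigma$, cell $c_0=c$ and $\mathrm{val}(\varphi,0)=1$. ∎

*Complexity.* Call a block *busy* if it contains a critical time, and *quiet* otherwise. Each of the at most $2m$ critical times lies in $H+1$ consecutive blocks. So the busy blocks have $O(m(H+1))$ slots in total, and the quiet blocks form at most $2m+1$ maximal ranges of indices.

Over the union of the blocks in one quiet range, the admissible cells do not change, so trajectories can be translated freely within it. Hence $S_c(\varphi)$ contains all or none of $\bigcup_j[j,j+1)$, the union being over that range. We process one block of the range and use this whole interval in its output boxes.

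In all, $O(m(H+1))$ slots are processed, each for at most $w^{NH}$ tuples $g$. Each slot yields at most $w^N$ boxes and has at most $2\,w^{N(H+1)}16^{u(H+1)}$ states.

A successor of a state is determined by its slot, the agents that reach an edge on each track, and the new $R$ entries. So a state has at most $2\cdot2^{N(H+1)}4^{u(H+1)}$ candidate successors. Evaluating a state takes time $O(|\varphi|(H+1)(N+H+1))$. Finally, $w\le3k$.

Combining these counts with Theorem 1 and Lemma 4 proves the main result.

**Theorem 2.** Let $\varphi$ be an STL formula with integer time bounds, horizon $H$ and $u$ Until operators, and let Assumption 1 hold. Then $[\![\varphi]\!]$ equals the intersection of $\Delta$ with a union of $O\big(m(H+1)(2k+1)^N\big)$ boxes. These boxes can be computed in time
$$m\cdot|\varphi|\cdot 2^{O((N+u)(H+1))}\cdot k^{N(2H+1)} .$$

For fixed $\varphi$ and $N$, this is polynomial in $m$ for every skew, and linear in $m$ when $k$ is bounded. The number of operations does not depend on the duration of the log or the precision of its timestamps.

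### 4.3 A Faster Monitor for DiSTL

On DiSTL, the exponential dependence on the formula can be removed. First rewrite all temporal operators as Untils, using
$$\Diamond_I\psi\equiv\top\,\mathcal U_I\,\psi,\qquad \Box_{[0,b]}\alpha\equiv\alpha\,\mathcal U_{[b,2b]}\top,\qquad \Box_{[a,b]}\alpha\equiv\Diamond_{[a,a]}\Box_{[0,b-a]}\alpha\quad(a>0).$$
The size grows by at most a constant factor, and the horizon at most doubles. In this subsection $\varphi$ and $H$ refer to the rewritten formula.

Let $\lambda$ be the least length of an interval in $\varphi$, with $\lambda=\infty$ if there is none. Call $\varphi$ *non-punctual* if $\lambda>0$. Equivalently, all the original intervals have positive length and those on $\Box$ start at 0. The three benchmark formulas of [10] are of this kind.

Let $K$ be the largest number of edges, over all agents together, in a closed interval of length $H$. Put $\kappa=\min(K,\ H/\lambda+2)$, with $\kappa=K$ if $\lambda=0$.

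The *cell graph* $G$ has as vertices the cells with $W_c\ne\emptyset$. It has arcs $c^-\to c\to c^+$ for each transient vertex $c$; by (1), $c^\pm$ are then vertices too. The graph is acyclic, and every trajectory follows a path in it. The next lemma says that a path constrains time only at its two ends.

**Lemma 5.** Let $d_0\to\dots\to d_r$ be a path in $G$ with $r\ge1$. Let $\omega\in W_{d_0}$ and $\omega'\in W_{d_r}$, with $\omega<\omega'$. Then some trajectory on $[\omega,\omega']$ starts in $d_0$, ends in $d_r$, and visits exactly the cells of the path.

*The Boolean cases.* For Boolean $\alpha$, the set $S_c(\alpha)$ is $W_c$ if $c$ satisfies $\alpha$, and is empty otherwise. Directly from the definition of $S_c$,
$$S_c(\psi\vee\psi')=S_c(\psi)\cup S_c(\psi'),\qquad S_c(\psi\wedge\alpha)=S_c(\psi)\cap S_c(\alpha).$$

*The Until case.* Let $\theta=\alpha\,\mathcal U_I\,\psi$ and $I^+=I\setminus\{0\}$. Put $I_c=I$ for open $c$, and $I_c=I\cap\{0\}$ for transient $c$. For the vertices satisfying $\alpha$, define in reverse topological order
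$$P_c=(-\infty,\mathrm{hi}(c)]\ \cap\bigcup_{c\to d,\ d\models\alpha}\big((S_d(\psi)\ominus I^+)\cup P_d\big).\tag{3}$$

**Lemma 6.** If $c$ does not satisfy $\alpha$, then $S_c(\theta)=\emptyset$. Otherwise,
$$S_c(\theta)=W_c\cap\big(P_c\cup(S_c(\psi)\ominus I_c)\big).\tag{4}$$

*Proof.* The first claim is immediate. Let $Q_c$ be the union of the sets $S_d(\psi)$ over all $d$ reachable from $c$ by a path of $\alpha$-cells with at least one arc. Since $\mathrm{hi}$ is monotone along arcs, induction on (3) gives
$$P_c=(-\infty,\mathrm{hi}(c)]\cap(Q_c\ominus I^+).$$

Suppose that $v$ witnesses $\omega\in S_c(\theta)$, with the Until fulfilled at $\omega'$. If $v$ changes on $[\omega,\omega']$, then $\omega'\in Q_c$ and $\omega'-\omega\in I^+$. Otherwise $\omega'\in S_c(\psi)$, and $\omega'=\omega$ if $c$ is transient. In both cases $\omega$ lies in the right side of (4).

Conversely, let $\omega$ lie in the right side. We obtain a cell $d$ and a time $\omega'\in S_d(\psi)$ with $\omega'-\omega\in I$. Some trajectory of $\alpha$-cells leads from $c$ at $\omega$ to $d$ at $\omega'$: use Lemma 5 for the first term, and a constant trajectory for the second. Concatenating it with a witness for $\omega'\in S_d(\psi)$ gives a witness for $\omega\in S_c(\theta)$. ∎

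The monitor evaluates these equations bottom-up, storing each set as a sorted list of its connected components.

**Lemma 7.** The graph $G$ has $O(mw^{N-1})$ vertices and arcs, and can be built in time $O(Nmw^{N-1})$. Every set $S_c(\chi)$ or $P_c$, and every truncated partial union in (3), has at most $|\varphi|\kappa$ components.

Each subformula therefore costs $O(N+|\varphi|\kappa)$ per vertex or arc. With Theorem 1 and Lemma 6, this yields the following.

**Theorem 3.** Under Assumption 1, the satdomain of a DiSTL formula can be computed exactly, in the form given by Theorem 1, in time
$$O\big(N\,|\varphi|^2\,\kappa\, m\,(2k+1)^{N-1}\big).$$
For fixed $N$ and $\varphi$, this is $O(m^{N+1})$. If $\varphi$ is also non-punctual, it is $O(mk^{N-1})$, and hence $O(m^N)$.

## 5 Lower Bounds

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. By the sparsification lemma [9], it also excludes time $2^{o(\nu+M)}$, where $M$ is the number of clauses. The strong version (SETH) says that there is no $\delta>0$ such that $q$-SAT is solvable in time $O(2^{(1-\delta)\nu})$ for every $q$ [8].

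Both bounds below hold already for deciding whether the initial cut $\mathbf 0$ lies in $[\![\varphi]\!]$. They use right-continuous step signals and at most six threshold atoms per agent.

**Theorem 4.** Assume SETH, and let $N\ge1$ and $H\ge2$ satisfy $N(H-1)\ge2$. There is a fixed formula $\varphi$ of horizon $H$ over $N$ agents such that, for every $\delta>0$, membership $\mathbf 0\in[\![\varphi]\!]$ cannot be decided in time $O(m^{N(H-1)-\delta})$. For $H=2$, the formula is in non-punctual DiSTL.

Under SETH, the bound $O(m^N)$ of Theorem 3 thus has the optimal exponent for $N\ge2$. For full STL, in the range of Theorem 4, the optimal worst-case exponent lies between $N(H-1)$ and $N(2H+1)+1$.

When $N$, $k$ and $|\varphi|$ are bounded, Theorem 2 gives time $2^{O(H)}m$. This dependence on $H$ is also necessary.

**Theorem 5.** Deciding $\mathbf 0\in[\![\varphi]\!]$ is NP-hard even for $N=1$, $k=2$, and a family of formulas that differ only in one time bound. Under ETH, these instances cannot be decided in time $2^{o(H)}m^{O(1)}$.

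## 6 Conclusion

Under Assumption 1, satdomains of bounded STL formulas can be computed exactly, in polynomial time for each fixed formula and number of agents. DiSTL remains useful because, for fixed $N$, it also admits a monitor that is polynomial in the formula.

Our results are theoretical, and we have not implemented the monitors. The general monitor will be expensive when the horizon is long compared with the granularity of the formula. Three questions remain: the factor of about two between the exponents for full STL, the gap between $N$ and $N+1$ for punctual DiSTL, and atoms that couple continuously varying signals of different agents.

## Appendix A. Proofs

### A.1 Lemma 1

Each component of a free retiming is an increasing homeomorphism of $\mathbb R$. It meets each edge at exactly one time, and lies in the neighboring open pieces just before and just after. The skew bound gives admissibility. So the induced function is a trajectory.

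For the converse, fix an agent $n$. By Definition 2, its coordinate of $v$ moves through consecutive pieces and spends one instant in each edge it visits. Take the knot $(\omega,t_n)$, followed by a knot $(T,e)$ for each $T\in(\omega,\omega']$ at which its piece is an edge $\{e\}$. These knots increase strictly in both coordinates. By admissibility, the two coordinates of each knot differ by at most $\varepsilon$.

Suppose that the last knot $(T,s)$ has $T<\omega'$. On $(T,\omega']$ the agent is then in an open piece $J$, with $\inf J\le s<\sup J$. We have $s\le T+\varepsilon<\omega'+\varepsilon$, and admissibility gives $\omega'-\varepsilon<\sup J$. So we can add a knot $(\omega',s')$ with
$$\max(s,\ \omega'-\varepsilon)<s'<\min(\sup J,\ \omega'+\varepsilon).$$

Interpolate linearly between the knots, and continue with slope 1 outside $[\omega,\omega']$. The result is continuous and strictly increasing, and it respects the skew bound by convexity. It lies in the prescribed piece at every time in $[\omega,\omega']$. ∎

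### A.2 Lemma 5

Put $X_0=\{\omega\}$, $X_r=\{\omega'\}$, and $X_s=W_{d_s}$ for $0<s<r$. We claim that $\inf X_s<\sup X_{s'}$ whenever $s<s'$. Along the path, $d_s^+\le d_{s'}$ and $d_s\le d_{s'}^-$. There are three cases.

- If $s'<r$, then by (1) each $\tau\in X_s$ satisfies $\tau<\mathrm{hi}(d_s^+)\le\mathrm{hi}(d_{s'})=\sup X_{s'}$.
- If $s>0$ and $s'=r$, then by (1), $\inf X_s=\mathrm{lo}(d_s)\le\mathrm{lo}(d_r^-)<\omega'$.
- If $s=0$ and $s'=r$, the claim is the hypothesis $\omega<\omega'$.

Starting with $\tau_0=\omega$, choose $\tau_s\in X_s$ above $\tau_{s-1}$ and below $\sup X_{s'}$ for all $s'>s$. This is possible because $X_s\cap(\tau_{s-1},\infty)$ is nonempty, and its infimum $\max(\inf X_s,\tau_{s-1})$ is below all those suprema.

Set $v(\tau_s)=d_s$. Exactly one of $d_s,d_{s+1}$ is open, and we let $v$ equal that cell on $(\tau_s,\tau_{s+1})$. The limit conditions hold by the definition of the arcs.

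It remains to check admissibility on $(\tau_s,\tau_{s+1})$, using (1). If $d_s$ is open, then $\mathrm{lo}(d_s)<\tau_s$ and $\tau_{s+1}\le\mathrm{hi}(d_{s+1})=\mathrm{hi}(d_s)$. If $d_{s+1}$ is open, then $\mathrm{lo}(d_{s+1})=\mathrm{lo}(d_s)\le\tau_s$ and $\tau_{s+1}<\mathrm{hi}(d_{s+1})$. ∎

### A.3 Lemma 7

*The graph.* For a vertex $c$, let $\ell=\max_n\inf J_n(c)$. Only one cell has $\ell=-\infty$. Otherwise the maximum is attained by one of the $2m$ pieces with finite infimum. Since $\mathrm{lo}(c)\le\mathrm{hi}(c)$, the closure of every other piece of $c$ meets $[\ell-2\varepsilon,\ell]$. This leaves at most $w$ consecutive pieces for each other agent.

There are therefore at most $1+2mw^{N-1}$ vertices, and each transient vertex accounts for two arcs. Sliding pointers over the sorted edges enumerate the candidates. Radix sorting then removes duplicates and locates the arcs within the stated time.

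*The bound $|\varphi|K$.* For each node in the syntax tree of $\chi$, add up the lower time bounds of the Untils strictly above it in that tree. Let $D(\chi)$ be the set of these sums. Then $0\in D(\chi)\subseteq[0,H]$ and $|D(\chi)|\le|\chi|$.

Consider any of the sets in the lemma, computed for $\chi$ at $c$. We claim that each of its components has supremum $\mathrm{hi}(d)-z$ for some $d\ge c$ and $z\in D(\chi)$. This follows by induction on $\chi$ and along (3), from three facts:

- $W_c$ and $(-\infty,\mathrm{hi}(c)]$ have supremum $\mathrm{hi}(c)$.
- Finite unions and intersections create no new suprema of components.
- For $I=[a,b]$, the sets $I^+$ and $I_c$ are empty or have infimum $a$. So shifting an interval by either one deletes it or lowers its supremum by $a$.

All these suprema are at most $\mathrm{hi}(c)$. As $\mathrm{hi}(d)\ge\mathrm{hi}(c)$, they are at least $\mathrm{hi}(c)-H$. Distinct components have distinct suprema, so there is at most one component when $\mathrm{hi}(c)=\infty$.

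Otherwise $\mathrm{hi}(d)\in[\mathrm{hi}(c),\mathrm{hi}(c)+H]$. Since $\mathrm{hi}(d)-\varepsilon$ is an edge, it has at most $K$ possible values. This gives at most $|\varphi|K$ components.

*The bound $|\varphi|(H/\lambda+2)$.* Let $\lambda>0$. The set $P_c$, like each partial union in (3), is a union of intervals of length at least $\lambda$, truncated on the right. So all its components except possibly the last have length at least $\lambda$. Their suprema lie in a range of length $H$, which allows at most $H/\lambda+2$ components.

By (4), an Until adds at most this many components to those of its right operand. A disjunction at most adds the counts of its operands, and conjunction with a Boolean formula does not increase the count. Induction completes the proof. ∎

### A.4 Theorem 4

Here and in A.5, all edges are positive. Any strictly increasing placement of an agent's edges at positive reference times, each within $\varepsilon$ of its local time, is then realized by a retiming through linear interpolation.

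*The signals.* Let $r=N(H-1)$. Take a $q$-CNF formula with $\nu$ variables and $M=O(\nu^q)$ clauses. Split the variables into $r$ groups of size at most $\lceil\nu/r\rceil$, indexed by pairs $(n,h)$ with $n\in[N]$ and $0\le h\le H-2$.

Encode an assignment to a group by the word
$$\mathsf{start}\ \ b_1\cdots b_M\ \ \mathsf{end}.$$
The letter $b_i$ records the parity of $i$, and carries the flag $\mathsf{sat}$ if the assignment makes a literal of clause $i$ true. The *type* of a letter is $\mathsf{start}$, $\mathsf{odd}$, $\mathsf{even}$ or $\mathsf{end}$. Consecutive letters have different types.

*Stream* $(n,h)$ is the concatenation of the words of all assignments to that group. Agent $n$ emits it during $[h+\frac38,h+\frac58)$, using left-closed, right-open intervals of equal length, and is idle outside its streams. The seven signal values are distinguished by six thresholds.

Put $\varepsilon=\frac14$. Under every retiming, stream $(n,h)$ stays within $[h+\frac18,h+\frac78]$. Conversely, every strictly increasing placement of its edges in $[h+\frac38,h+\frac58]$ is allowed.

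*The formula.* For a property $\pi$ of letters, let $\pi_n$ test it on agent $n$. Put $\pi^{n,0}=\pi_n$, and $\pi^{n,h}=\Diamond_{[h,h]}\pi_n$ for $h>0$. Write $\mathrm{all}(\pi)=\bigwedge_{n,h}\pi^{n,h}$, and define
$$\mathsf{ok}=\mathrm{all}(\mathsf{start})\vee\mathrm{all}(\mathsf{end})\vee\Big(\big(\mathrm{all}(\mathsf{odd})\vee\mathrm{all}(\mathsf{even})\big)\wedge\bigvee_{n,h}\mathsf{sat}^{n,h}\Big),$$
$$\varphi=\Diamond_{[0,1]}\Big(\big(\mathsf{ok}\ \mathcal U_{[0,1]}\ \mathrm{all}(\mathsf{end})\big)\wedge\mathrm{all}(\mathsf{start})\Big).$$
This formula depends only on $N$ and $H$, and has horizon $H$. For $H=2$ it is in non-punctual DiSTL.

*Correctness.* Suppose that a retiming satisfies $\varphi$ at 0. View stream $(n,h)$ at time $h+y$, for a common offset $y$. At some $y\in[0,1]$ all streams show $\mathsf{start}$, which selects one word in each. From there until all show $\mathsf{end}$, the formula $\mathsf{ok}$ forces their types to agree.

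Since consecutive types differ, the streams change letters simultaneously. They therefore show their letters $b_i$ together, and one of these carries $\mathsf{sat}$. So the selected assignments together satisfy every clause.

Conversely, a satisfying assignment selects one word in each stream. Place the $M+3$ edges of these words at common offsets in $[\frac7{16},\frac9{16}]$. Place the earlier edges of each stream at offsets in $[\frac38,\frac7{16})$, and the later ones in $(\frac9{16},\frac58]$. The resulting retiming satisfies $\varphi$ at 0.

*Size.* The instance has $m=O(M2^{\nu/r})$ edges, with timestamps of $O(\log m)$ bits. We may assume $\delta\le1$. An $O(m^{r-\delta})$ algorithm would then solve $q$-SAT in time $2^{(1-\delta/r)\nu}\mathrm{poly}(\nu)$ for every $q$, contradicting SETH. ∎

### A.5 Theorem 5

*The signal.* Take a 3-CNF formula with $M$ clauses and $\nu\le3M$ variables, in which no clause contains a variable together with its negation. Put $\eta=1/(\nu+1)$ and $\varepsilon=\eta/8$.

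The single signal $x$ is 0 outside a family of pulses. For $0\le h\le2M+1$ and $i\in[\nu]$, pulse $(h,i)$ occupies $[h+i\eta,\ h+i\eta+\varepsilon)$. For $l\in[M]$, pulse $(2l,i)$ has height 2 if variable $i$ occurs positively in clause $l$, and height 3 if it occurs negatively. All other pulses have height 1.

Thus $k=2$ and $m=O(\nu M)$. After any retiming, pulse $(h,i)$ lies within $[h+i\eta-\varepsilon,\ h+i\eta+2\varepsilon]$. These ranges are pairwise disjoint, and each lies in the corresponding interval $(h,h+1)$.

*The formula.* Let $p$ be $x\ge1$. Let $\mathsf{pos}$ and $\mathsf{neg}$ test for heights 2 and 3. Define
$$T=(p\vee\Diamond_{[1,1]}p)\ \mathcal U_{[0,1]}\ \neg p,\qquad \mathsf{sat}=(\mathsf{pos}\wedge T)\vee(\mathsf{neg}\wedge\neg T),$$
$$\varphi_M=\Box_{[0,2M]}\big((p\leftrightarrow\Diamond_{[2,2]}p)\wedge\Diamond_{[0,3]}\mathsf{sat}\big).$$
The horizon is $2M+5$. On a retimed pulse $[s,s')$, the formula $T$ is constant: it holds iff $p$ holds at $s'+1$.

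*Correctness.* Suppose that a retiming satisfies $\varphi_M$ at 0. For $h\le2M-1$, the first conjunct makes retimed pulse $(h+2,i)$ the translate by 2 of retimed pulse $(h,i)$. Hence $T$ has the same value on all pulses $(2l,i)$ with $l\in[M]$. Assign this value to variable $i$.

At time $2l-1$, the second conjunct requires $\mathsf{sat}$ somewhere in $[2l-1,2l+2]$. The only pulses of height 2 or 3 in this interval belong to clause $l$. So that clause is satisfied.

Conversely, take a satisfying assignment. For each true variable $i$ and each odd $h$, delay the right end of pulse $(h,i)$ by $\varepsilon$. Leave all other edges in place. The first conjunct holds on $[0,2M]$, and $T$ holds on pulse $(2l,i)$ iff variable $i$ is true. So $\mathsf{sat}$ holds somewhere in each $[2l,2l+1]$ with $l\in[M]$.

Every window $[\tau,\tau+3]$ with $0\le\tau\le2M$ contains such an interval, namely the one with $l=\max(1,\lceil\tau/2\rceil)$. Hence $\varphi_M$ holds at 0.

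The reduction takes polynomial time, which proves NP-hardness. An algorithm running in time $2^{o(H)}m^{O(1)}$ would solve 3-SAT in time $2^{o(M)}$, contradicting ETH. ∎
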